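\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Removable Sets for the Strong BCQ of Nonconvex Generalized Equations with Applications to Metric Subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsmooth generalized equation is known to be metrically subregular at a solution if the strong basic constraint qualification (BCQ) holds, with one constant, at all nearby solutions. We ask how many solutions may be left out. When the unknown is finite-dimensional and the linearized cone has dimension $k\geq2$, we prove that it suffices to verify the Mordukhovich strong BCQ on a dense set of solutions whose complement has topological dimension at most $k-2$. The bound $k-2$ and the resulting estimate of the subregularity modulus are both sharp. The same statement is false for the Fr\'echet strong BCQ, for which we prove a version involving Hausdorff measure. We also show that an isolated exceptional point is removable unless it is an isolated solution or has the first-order geometry of the Kuhn--Tucker cusp.
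\end{abstract}

\section{Introduction}

Let $X$ be a Euclidean space and $Y$ a Banach space. Given a closed multifunction $F:X\rightrightarrows Y$, a closed set $A\subset X$ and $b\in Y$, we study the generalized equation with constraint
$$
b\in F(x)\ \ \text{subject to}\ \ x\in A, \eqno{\rm (GEC)}
$$
whose solution set is denoted by $S$. Our question is at which solutions a constraint qualification has to be verified in order to guarantee metric subregularity.

In 2007, Zheng and Ng \cite{ZN07} proved that a convex (GEC) is metrically subregular at $a\in S$ if and only if the strong BCQ holds, with one constant, at all solutions near $a$. They later obtained results of this type for subsmooth sets \cite{ZN08} and L-subsmooth multifunctions \cite{ZN09}. In 2014, Huang, He and Wei \cite{HHW} distinguished the strong BCQs in the senses of Clarke, Mordukhovich and Fr\'echet, and used them to characterize metric subregularity of (GEC) when $F$ is $\mathcal L$-subsmooth and $A$ is subsmooth. Tangential versions can be found in \cite{WYZ,HW,SYZ}, and further results on nonconvex BCQs in \cite{WY,WTY}. To our knowledge, the sufficient conditions of this type for nonconvex data all impose the qualification at every solution near $a$. For convex data there are reductions to smaller sets, such as the vertex when $S$ is locally a cone (see \cite{ZN07} and \cite[Theorem 3.2]{HW}). These reductions retain the most singular points of $S$, where the normal cone is hardest to compute. We ask whether such points can be discarded instead.

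The cusp $0\leq x_2\leq x_1^3$ of Kuhn and Tucker \cite{KT} suggests that they cannot. There the strong BCQ holds uniformly at all nearby solutions except the origin, and metric subregularity fails at the origin. We show that this happens only because the linearized cone
\begin{equation}\label{L}
L:=\{h\in T_c(A,a):(h,0)\in T_c({\rm gph}(F),(a,b))\}
\end{equation}
is one-dimensional. Under the subsmoothness assumptions of \cite{HHW}, our main result (Theorem \ref{main}) says that a set $E$ with dense complement in $S$ may be ignored in the Mordukhovich strong BCQ as soon as
$$
\dim E\leq\dim L-2 .
$$
Here $\dim$ is the topological dimension. Thus $E$ need not be closed, and it may be dense or have large Hausdorff dimension. No regularity of $S$ is assumed. The bound is sharp, and when $S$ is a convex body it describes the removable subsets of the boundary exactly (Proposition \ref{convex}). As consequences, we classify the isolated exceptional points (Theorem \ref{isolated}) and obtain an error bound criterion for smooth inequalities (Corollary \ref{nlp}). For the Fr\'echet strong BCQ and nonclosed $E$ the topological condition is insufficient, and Theorem \ref{frechet} gives a substitute in terms of Hausdorff measure.

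The proofs rest on two approximate projection theorems, established in Section 3. They refine, in finite dimensions, the projection lemma of Zheng and Ng \cite{ZN08} (see \cite[Lemma 2.1]{HHW}) by making the projection avoid $E$. Their simplest antecedent is the fact that a convex body is the intersection of its tangent half-spaces \cite[Theorem 18.8]{R}. Exceptional sets also occur in support theorems in Banach spaces, see Turinici \cite{T}. Finite dimensionality of $X$ is essential to our arguments, and we make no claim for infinite-dimensional $X$.

\section{Preliminaries}

We identify $X^*$ with $X$. The closed unit ball of a space $V$ is $B_V$, and $B(a,\delta)$ is an open ball. For a closed set $C$ and $u\in C$, we write $T(C,u)$ and $T_c(C,u)$ for the contingent and Clarke tangent cones, and $\hat N(C,u)\subset N(C,u)\subset N_c(C,u)$ for the Fr\'echet, Mordukhovich and Clarke normal cones. For $C\subset X$, the relation $u^*\in\hat N(C,u)$ means that $\langle u^*,x-u\rangle\leq o(\|x-u\|)$ for $x\in C$, and $N(C,u)$ consists of the limits of Fr\'echet normals at points of $C$ tending to $u$. We put $d_C:=d(\cdot,C)$ and denote by $\Pi_C(x)$ the set of points of $C$ nearest to $x$. The Clarke subdifferential is $\partial_c$, and
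$$
D_c^*F(z,b)(y^*):=\{x^*:(x^*,-y^*)\in N_c({\rm gph}(F),(z,b))\}.
$$

The residual of (GEC) is $r(x):=d(b,F(x))+d(x,A)$. One calls (GEC) \emph{metrically subregular} at $a\in S$ if, for some $\tau>0$, one has $d_S(x)\leq\tau r(x)$ for all $x$ near $a$. The infimum of these $\tau$ is denoted by $\tau(F,a,b;A)$. Following \cite{HHW}, (GEC) has the \emph{Mordukhovich strong BCQ} at $z\in S$ with constant $\tau>0$ if
\begin{equation}\label{sbcq}
N(S,z)\cap B_X\subset\tau\Lambda(z),\quad\text{where}\quad \Lambda(z):=D_c^*F(z,b)(B_{Y^*})+N_c(A,z)\cap B_X .
\end{equation}
Replacing $N(S,z)$ by $\hat N(S,z)$ gives the weaker \emph{Fr\'echet strong BCQ}, and replacing it by $N_c(S,z)$ gives the stronger \emph{Clarke strong BCQ}.

The set $A$ is \emph{subsmooth} at $a$ (see \cite{ADT} and \cite[Theorem 3.4]{DLT}) if for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{subA}
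\langle u^*,x-u\rangle\leq\varepsilon\|x-u\|\quad\forall x,u\in A\cap B(a,\delta),\ \forall u^*\in N_c(A,u)\cap B_X .
\end{equation}
The multifunction $F$ is \emph{$\mathcal L$-subsmooth} at $(a,b)$ (see \cite{ZN09} and the proof of \cite[Theorem 4.3]{HHW}) if for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{subF}
\langle u^*,x-u\rangle+\langle v^*,y-b\rangle\leq\varepsilon(\|x-u\|+\|y-b\|)
\end{equation}
for all $u\in F^{-1}(b)\cap B(a,\delta)$, $(u^*,v^*)\in N_c({\rm gph}(F),(u,b))\cap(B_X\times B_{Y^*})$ and $(x,y)\in{\rm gph}(F)$ with $\|x-a\|+\|y-b\|<\delta$.

The dimension of a convex cone is that of its span. For a closed convex cone $K\neq\{0\}$ with span $V$, we put
$$
\rho(K):=\max\{\rho\in(0,1]:e+\rho B_V\subset K\ \text{for some unit vector}\ e\}.
$$

We shall use the following standard facts. They can be found in \cite{RW}: see 6.6 and 6.28 for (i), 6.36 for (ii), 8.53 and 9.61 for (iii), and 9.37 and 9.40 for (iv). Part (iv) is the Mordukhovich criterion for the multifunction $W\rightrightarrows W^\perp$ whose graph is $C$.

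\begin{lem}\label{va}
Let $C$ be a nonempty closed subset of a Euclidean space $X$.

{\rm(i)} The graph of $N(C,\cdot)$ is closed, and $T_c(C,u)$ is the polar of $N(C,u)$.

{\rm(ii)} If $e\in{\rm int}\,T_c(C,u)$, there is $\beta>0$ with $u+s(e+\beta B_X)\subset C$ for all $s\in[0,\beta]$.

{\rm(iii)} The set $\partial_cd_C(u)$ equals ${\rm co}(N(C,u)\cap B_X)$ if $u\in C$, and ${\rm co}\{(u-p)/d_C(u):p\in\Pi_C(u)\}$ if $u\notin C$.

{\rm(iv)} If $a\in C$ and $W$ is a subspace with $N(C,a)\cap W=\{0\}$, then $x\mapsto d(x,C\cap(x+W^\perp))$ is finite and Lipschitz near $a$.
\end{lem}

Topological dimension is monotone and invariant under homeomorphisms, and $\dim\emptyset=-1$. The next lemma collects Theorems IV\,3, IV\,4 and VI\,4 of \cite{HuW}.

\begin{lem}\label{dim}
{\rm(i)} A subset of $\mathbb R^m$ has dimension $m$ if and only if its interior is nonempty.

{\rm(ii)} An open ball of $\mathbb R^m$ remains connected after the removal of a set of dimension at most $m-2$.

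{\rm(iii)} If $Z$ is a separable metric space with $\dim Z\leq m-1$, then every continuous map from a closed subset of $Z$ into the unit sphere of $\mathbb R^m$ extends to a continuous map from $Z$ into that sphere.
\end{lem}

We also need a continuation principle which goes back to Browder \cite{B}; compare \cite{FMP}. We include a short proof of the form used here.

\begin{lem}\label{fix}
Let $D\subset\mathbb R^m$, $m\geq1$, be a closed ball of positive radius centered at $0$, and let $D'$ be a nonempty compact convex subset of a Euclidean space. If $\Psi:D\times D'\rightrightarrows D'$ has closed graph and nonempty convex values, then $Z:=\{(y,w):w\in\Psi(y,w)\}$ has dimension at least $m$.
\end{lem}

\begin{proof}
Otherwise, by Lemma \ref{dim}(iii), the map $(y,w)\mapsto y$ on $Z\cap({\rm bd}\,D\times D')$ extends to a continuous map $Z\to{\rm bd}\,D$. By Tietze's theorem it extends further to a continuous map $g:D\times D'\to D$. Kakutani's theorem gives $(y,w)$ with $y=-g(y,w)$ and $w\in\Psi(y,w)$. Then $(y,w)\in Z$, so $y\in{\rm bd}\,D$ and $g(y,w)=y$. Hence $y=0$, which is impossible.
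\end{proof}

\section{Approximate Projections Avoiding an Exceptional Set}

This section concerns a single closed set $C\subset X$. We fix $a\in C$, $\delta_0>0$ and a partition
$$
C\cap B(a,\delta_0)=G\cup E,\qquad G\cap E=\emptyset .
$$
For $u\in C$ and $h\in X$, let
$$
\sigma(u,h):=\max\{\langle u^*,h\rangle:u^*\in N(C,u)\cap B_X\}.
$$
This function is nonnegative and upper semicontinuous, and it is sublinear and $1$-Lipschitz in $h$. We say that $C$ is \emph{super-regular at $a$ along $G$} if for each $\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{sr}
\sigma(u,x-u)\leq\varepsilon\|x-u\|\quad\forall u\in G\cap B(a,\delta),\ \forall x\in C\cap B(a,\delta).
\end{equation}
With $C$ in place of $G$, this is the super-regularity of Lewis, Luke and Malick \cite{LLM}.

We first transfer information on normals from $G$ to all of $C$. A sequence $\mathcal U=(U_j)$ of open subsets of $B(a,\delta_0)$ is called \emph{shrinking} if each $U_j$ meets $C$ and $\sup_{u\in U_j}\|u-a\|\to0$. The sets $U_j$ need not contain $a$. When $G$ is dense in $C\cap B(a,\delta_0)$, we define
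$$
K_G(\mathcal U):=\Big\{h:\sup_{u\in G\cap U_j}\sigma(u,h)\to0\Big\},\qquad
K_C(\mathcal U):=\Big\{h:\sup_{u\in C\cap U_j}\sigma(u,h)\to0\Big\}.
$$
These are closed convex cones, and $K_C(\mathcal U)\subset K_G(\mathcal U)$. In each case the convergence is uniform on compact subsets of the cone. The cones can only grow when we pass to a subsequence or to smaller sets $U_j$.

The following observation produces elements of $K_G(\mathcal U)$. Suppose that $t_j:=\|q_j-p_j\|>0$, that $(q_j-p_j)/t_j\to v$ and that $U_j\subset B(p_j,t_j/j)$. Then $(q_j-u)/t_j\to v$ uniformly for $u\in U_j$, and so
\begin{equation}\label{zoom}
\sup_{u\in G\cap U_j}\sigma(u,q_j-u)=o(t_j)\quad\Longrightarrow\quad v\in K_G(\mathcal U).
\end{equation}
Under \eqref{sr}, the left-hand side holds whenever $q_j\in C$ and $q_j\to a$.

\begin{pro}\label{key}
Suppose that $G$ is dense in $C\cap B(a,\delta_0)$ and that $C$ is super-regular at $a$ along $G$. Then $K_C(\mathcal U)=K_G(\mathcal U)$ for every shrinking sequence $\mathcal U$ with $\dim K_G(\mathcal U)\geq\dim E+2$.
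\end{pro}

\begin{proof}
Call $\mathcal U$ \emph{defective} if $\dim K_G(\mathcal U)\geq\dim E+2$ and $K_C(\mathcal U)\neq K_G(\mathcal U)$. Define the \emph{rank} of a convex cone $K$ to be $2\dim K$ if $K$ is a subspace and $2\dim K-1$ otherwise. Suppose that defective sequences exist, and choose one, $\mathcal U$, for which $K:=K_G(\mathcal U)$ has the largest rank. Let $V$ be the span of $K$, let $l:=\dim V$, and let $P$ be the orthogonal projection onto $V$.

Since $K_C(\mathcal U)$ is a closed cone, the relative interior of $K$ contains a unit vector $e\notin K_C(\mathcal U)$. The sets $U_j$ are open and Mordukhovich normals are limits of Fr\'echet normals. Hence there is $c\in(0,1)$ such that, for infinitely many $j$, we can find
\begin{equation}\label{zj}
z_j\in C\cap U_j\ \ \text{and}\ \ z_j^*\in\hat N(C,z_j)\quad\text{with}\quad\|z_j^*\|=1,\ \ \langle z_j^*,e\rangle>c .
\end{equation}
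If $K=V$, put $e_0:=0$ and $\eta:=1$. If $K\neq V$, put $e_0:=e$ and choose $\eta>0$ with $e+\eta B_V\subset K$. In both cases $H:=e_0+\eta B_V$ is a compact subset of $K$ containing $e$. Let $\theta:=\min\{c,\eta/2\}$ and
$$
Z_j:=\Big\{u\in C\cap U_j:\max_{h\in H}\sigma(u,h)\geq\theta\Big\}.
$$
The set $Z_j$ is closed in $U_j$ and contains $z_j$ whenever \eqref{zj} holds. Since $H\subset K$, we have $Z_j\subset E$ for all large $j$. Finally, let $\pi$ be the orthogonal projection onto $V\cap e^\perp$.

\emph{Step 1: chords issuing from $Z_j$.} Suppose that, along a subsequence, $p_j\in Z_j$, $q_j\in C\cap U_j$, $t_j:=\|q_j-p_j\|>0$ and $(q_j-p_j)/t_j\to v$. We claim that
\begin{equation}\label{chord}
v\in V,\qquad\text{and}\qquad v\neq-e\ \ \text{if}\ K\neq V .
\end{equation}
Let $\mathcal U'$ consist of the sets $U_j\cap B(p_j,t_j/j)$ along this subsequence. By \eqref{zoom}, the cone $K':=K_G(\mathcal U')$ contains $v$ as well as $K$. Since $p_j\in Z_j$, the compact set $H$ is not contained in $K_C(\mathcal U')$. Thus $\mathcal U'$ is defective, and the rank of $K'$ does not exceed that of $K$. This forces $K'\subset V$, and also $K'\neq V$ if $K\neq V$. As $e$ is interior to $K'$ relative to $V$, the relation $-e\in K'$ would give $K'=V$. This proves \eqref{chord}.

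By compactness of the unit sphere, \eqref{chord} implies that for all large $j$
\begin{equation}\label{flat}
\|(q-p)-P(q-p)\|\leq\tfrac c2\|P(q-p)\|\quad\forall p\in Z_j,\ \forall q\in C\cap U_j .
\end{equation}
It also implies that for all large $j$
\begin{equation}\label{inj}
\pi\ \text{is injective on}\ Z_j\quad\text{if}\ K\neq V .
\end{equation}
Indeed, otherwise infinitely many $Z_j$ contain distinct points $p_j,q_j$ with $\pi p_j=\pi q_j$. Label them so that $\langle q_j-p_j,e\rangle\leq0$. A limiting direction $v$ then lies in $V\cap\ker\pi=\mathbb Re$, and so $v=-e$, contrary to \eqref{chord}.

\emph{Step 2: projection onto $V$.} Fix $j$ for which \eqref{zj}, \eqref{flat}, \eqref{inj} and $Z_j\subset E$ all hold. Write $z:=z_j$ and $z^*:=z_j^*$. Choose $R>0$ with $z+2RB_X\subset U_j$, and set
$$
C_0:=C\cap(z+2RB_X),\quad Z_0:=Z_j\cap C_0,\quad\Omega:=P(C_0),\quad\Gamma:=P(Z_0),\quad D:=V\cap B(Pz,R).
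$$
The first four sets are compact. By \eqref{flat}, $P$ is injective on $Z_0$, and hence
$$
\dim\Gamma=\dim Z_0\leq\dim E\leq l-2 .
$$
Moreover, $Pz$ lies in the closure of $(\Omega\cap D)\setminus\Gamma$. Indeed, $z$ is a limit of points $u\in G\cap C_0$. These points are outside $Z_j$, so \eqref{flat} gives $Pu\notin\Gamma$.

Interiors, normal cones and tangent cones of $\Omega$ are now taken in $V$. Let $y\in(\Omega\cap D)\setminus\Gamma$ and write $y=Pu$ with $u\in C_0$. Then $u\notin Z_j$, and $\|u-z\|<2R$ by \eqref{flat}. Thus $P$ maps a neighborhood of $u$ in $C$ into $\Omega$, which shows that $\hat N(\Omega,y)\subset\hat N(C,u)$. Every unit vector $y^*\in\hat N(\Omega,y)$ therefore satisfies
$$
\langle y^*,e_0\rangle+\eta=\max_{h\in H}\langle y^*,h\rangle\leq\theta\leq\eta/2 .
$$
Since $D\setminus\Gamma$ is open in $V$, this inequality passes to the unit vectors of $N(\Omega,y)$. By Lemma \ref{va}(i), $e_0+\frac\eta2B_V\subset T_c(\Omega,y)$. Lemma \ref{va}(ii) now gives, for each $y\in(\Omega\cap D)\setminus\Gamma$, a number $\beta>0$ such that
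\begin{equation}\label{hyper}
y+s(e_0+\beta B_V)\subset\Omega\quad\forall s\in[0,\beta].
\end{equation}

\emph{Step 3: a segment in $\Omega$.} We show that
\begin{equation}\label{seg}
Pz+se\in\Omega\quad\forall s\in[0,R/2].
\end{equation}
Let first $K=V$, so that $e_0=0$. By \eqref{hyper}, the nonempty set $\Omega\cap(D\setminus\Gamma)$ is open, and it is also closed in $D\setminus\Gamma$. By Lemma \ref{dim}(i) and (ii), $D\setminus\Gamma$ is connected and dense in $D$. Hence $D\subset\Omega$, and \eqref{seg} follows.

Now let $K\neq V$, so that $e_0=e$. By \eqref{inj}, the set $\pi(\Gamma)=\pi(Z_0)$ is homeomorphic to $Z_0$. It therefore has empty interior in the $(l-1)$-dimensional space $V\cap e^\perp$. By Step 2, $Pz$ lies in the closure of ${\rm int}\,\Omega$. Since $\pi$ maps open subsets of $V$ onto open subsets of $V\cap e^\perp$, there are $y_i\in\Omega$ with $y_i\to Pz$ and $\pi y_i\notin\pi(\Gamma)$. For large $i$, the segment $y_i+[0,R/2]e$ lies in $D\setminus\Gamma$. Its longest initial part contained in $\Omega$ is closed, and by \eqref{hyper} this part cannot end before the segment does. So the whole segment lies in $\Omega$, and letting $i\to\infty$ gives \eqref{seg}.

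\emph{Step 4: conclusion.} For $s\in(0,R/2]$, use \eqref{seg} to choose $q_s\in C_0$ with $P(q_s-z)=se$. By \eqref{flat}, $\|q_s-z-se\|\leq cs/2$. Hence $0<\|q_s-z\|\leq2s$ and $\langle z^*,q_s-z\rangle\geq cs/2$. As $s\downarrow0$, this contradicts $z^*\in\hat N(C,z)$.
\end{proof}

To make a projection avoid $E$, we shall project within a family of parallel slices of $C$. The next lemma selects these slices.

\begin{lem}\label{slice}
Let $K\subset T_c(C,a)$ be a closed convex cone of dimension $k\geq2$, and let $0<\mu<\rho(K)$. Then there are a subspace $W$ of dimension $k-1$ and numbers $\ell>0$, $\delta_1\in(0,\delta_0]$ such that the function $f(x):=d(x,C\cap(x+W^\perp))$ is $\ell$-Lipschitz on $B(a,\delta_1)$ and the orthogonal projection $Q$ onto $W^\perp$ satisfies
\begin{equation}\label{Q}
\|Qu^*\|\geq\mu\|u^*\|\quad\forall u\in C\cap B(a,\delta_1),\ \forall u^*\in N(C,u).
\end{equation}
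\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto the span $V$ of $K$. Choose a unit vector $e$ with $e+\rho B_V\subset K$, where $\rho:=\rho(K)$, and put $W:=V\cap e^\perp$. Each $u^*\in N(C,a)$ is nonpositive on $K$, so $\langle u^*,e\rangle+\rho\|Pu^*\|\leq0$. Consequently,
$$
\|Qu^*\|^2=\langle u^*,e\rangle^2+\|u^*-Pu^*\|^2\geq\rho^2\|u^*\|^2 .
$$
The assertions follow from Lemma \ref{va}(i) and (iv) and the compactness of the unit sphere.
\end{proof}

\begin{them}\label{proj}
Suppose that $G$ is dense in $C\cap B(a,\delta_0)$ and that $C$ is super-regular at $a$ along $G$. Let $K$ be a closed convex cone of dimension $k\geq2$ such that
\begin{equation}\label{KG}
\sigma(u_j,h)\to0\quad\text{whenever}\ h\in K,\ u_j\in G\ \text{and}\ u_j\to a .
\end{equation}
If $\dim E\leq k-2$, then the following statements hold.

{\rm(i)} $K\subset T_c(C,a)$, and $C$ is super-regular at $a$.

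{\rm(ii)} For each $\lambda\in(0,\rho(K))$ there are $\kappa,\delta>0$ such that every $x\in B(a,\delta)\setminus C$ admits $u\in G$ and $u^*\in N(C,u)\cap B_X$ with
\begin{equation}\label{ap}
\|x-u\|\leq\kappa\|x-a\|\qquad\text{and}\qquad\langle u^*,x-u\rangle\geq\lambda\|x-u\| .
\end{equation}
\end{them}

\begin{proof}
(i) By \eqref{KG} and Proposition \ref{key}, we have $K\subset K_G(\mathcal U)=K_C(\mathcal U)$ for every shrinking sequence $\mathcal U$. Taking $U_j=B(a,\delta_0/j)$ gives $\sigma(a,h)=0$ for $h\in K$, that is, $K\subset T_c(C,a)$.

If $C$ were not super-regular at $a$, there would be $\varepsilon>0$ and $p_j,q_j\in C$ tending to $a$ with $\sigma(p_j,q_j-p_j)>\varepsilon t_j$, where $t_j:=\|q_j-p_j\|$. We may assume that $(q_j-p_j)/t_j\to v$. For $U_j=B(p_j,t_j/j)$ with $j$ large, we would get $v\notin K_C(\mathcal U)$, whereas \eqref{zoom} gives $v\in K_G(\mathcal U)$.

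(ii) Choose $\lambda<\nu<\mu<\rho(K)$ and then $\varepsilon\in(0,\frac12)$ such that
\begin{equation}\label{eps}
\mu-4\varepsilon>(1+\varepsilon)\nu\qquad\text{and}\qquad(1-\varepsilon)\nu-2\varepsilon\geq(1+2\varepsilon)\lambda .
\end{equation}
Take $W,Q,f,\ell,\delta_1$ from Lemma \ref{slice}. By (i), we may decrease $\delta_1$ so that
\begin{equation}\label{sr2}
\sigma(p,q-p)\leq\varepsilon\|q-p\|\quad\forall p,q\in C\cap B(a,\delta_1).
\end{equation}
Put $\kappa:=\ell(1+1/\nu)$ and $\delta:=\delta_1/(2+2\kappa)$. Let $x\in B(a,\delta)\setminus C$, and set $t:=f(x)\in(0,\ell\|x-a\|]$ and $M:=t/\nu$. Let $D\subset W$ be a closed ball centered at $0$, of positive radius so small that
$$
\|y\|\leq\varepsilon t\quad\text{and}\quad|f(x+y)-t|\leq\varepsilon t\qquad\forall y\in D .
$$
Apply Lemma \ref{fix} with $D':=MB_{W^\perp}$ and $\Psi(y,w):=-MQ(\partial_cd_C(x+y+w))$. The resulting set $Z$ has dimension at least $k-1>\dim E$, and $(y,w)\mapsto x+y+w$ is a homeomorphism onto its image. Hence there are $y\in D$ and $w\in D'$ such that
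$$
u:=x+y+w\notin E\qquad\text{and}\qquad w=-MQ\xi\ \ \text{for some}\ \xi\in\partial_cd_C(u).
$$
Choose also $w_0\in W^\perp$ with $u_0:=x+y+w_0\in C$ and $\|w_0\|=f(x+y)\leq(1+\varepsilon)\nu M$. Both $u$ and $u_0$ are within $\kappa\|x-a\|$ of $x$. Thus $u$, $u_0$ and $\Pi_C(u)$ all lie in $B(a,\delta_1)$.

We claim that $u\in C$. Suppose not. By Lemma \ref{va}(iii), $\xi$ is a convex combination of the unit vectors $\xi_p:=(u-p)/d_C(u)\in N(C,p)$, where $p\in\Pi_C(u)$. For $p,p'\in\Pi_C(u)$, the equality $\|u-p\|=\|u-p'\|$ and \eqref{sr2} give
$$
\|p'-p\|^2=2\langle u-p,p'-p\rangle\leq2\varepsilon d_C(u)\|p'-p\| .
$$
So $\|\xi_p-\xi_{p'}\|\leq2\varepsilon$, and hence $\|\xi-\xi_p\|\leq2\varepsilon$. By \eqref{Q} and \eqref{eps},
\begin{equation}\label{wlarge}
\|w\|=M\|Q\xi\|\geq(\mu-2\varepsilon)M>\|w_0\|+2\varepsilon M .
\end{equation}
On the other hand, \eqref{sr2} yields
$$
\langle\xi_p,u_0-u\rangle\leq\varepsilon\|u_0-p\|-\|u-p\|\leq\varepsilon\|u_0-u\| ,
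$$
and therefore $\langle\xi,u_0-u\rangle\leq\varepsilon\|u_0-u\|$. Since $u_0-u=w_0-w\in W^\perp$ and $\|w_0\|<\|w\|$, we obtain
$$
\|w\|(\|w\|-\|w_0\|)\leq\langle w,w-w_0\rangle=M\langle\xi,u_0-u\rangle\leq2\varepsilon M\|w\| .
$$
This contradicts \eqref{wlarge} and proves the claim.

It follows that $u\in G$ and $\xi\in{\rm co}(N(C,u)\cap B_X)$. Moreover, $\|w\|\geq f(x+y)\geq(1-\varepsilon)t$, and so $\|y\|\leq2\varepsilon\|w\|$. By \eqref{eps},
$$
\sigma(u,x-u)\geq\langle\xi,-y-w\rangle\geq\frac{\|w\|^2}{M}-\|y\|\geq\big((1-\varepsilon)\nu-2\varepsilon\big)\|w\|\geq\lambda\|x-u\| .
$$
A normal $u^*$ attaining the maximum in $\sigma(u,x-u)$ satisfies \eqref{ap}.
\end{proof}

If $E$ is small for the Hausdorff measure $\mathcal H^{k-1}$, we can take $u^*$ to be a Fr\'echet normal. No super-regularity is needed for this.

\begin{them}\label{projF}
Suppose that $k:=\dim T_c(C,a)\geq2$ and $\mathcal H^{k-1}(E)=0$. Then for each $\lambda\in(0,\rho(T_c(C,a)))$ there are $\kappa,\delta>0$ such that every $x\in B(a,\delta)\setminus C$ admits $u\in G$ and $u^*\in\hat N(C,u)\cap B_X$ satisfying \eqref{ap}.
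\end{them}

\begin{proof}
Apply Lemma \ref{slice} with $K=T_c(C,a)$ and $\mu\in(\lambda,\rho(K))$. Let $\pi$ be the orthogonal projection onto $W$, and put $\kappa:=2\ell$ and $\delta:=\delta_1/(1+\kappa)$. Let $x\in B(a,\delta)\setminus C$. The function $g(y):=f(x+y)$, $y\in W$, is positive and Lipschitz near $0$, and $\pi(E-x)$ is a Lebesgue null subset of $W$. By Rademacher's theorem, $g$ is differentiable at some $y\notin\pi(E-x)$ so close to $0$ that
$$
(1+\lambda)\|y\|<(\mu-\lambda)g(y)\qquad\text{and}\qquad\|y\|+g(y)\leq2f(x).
$$
Choose $w\in W^\perp$ with $u:=x+y+w\in C$ and $\|w\|=g(y)$. Then $\|x-u\|\leq\kappa\|x-a\|$, and $u\in G$ because $\pi(u-x)=y$.

The function $u'\mapsto g(\pi(u'-x))-\|Q(u'-x)\|$ is nonpositive on $C$ and vanishes at $u$. It is differentiable at $u$ with gradient $\xi:=\nabla g(y)-w/\|w\|$. Hence $\xi\in\hat N(C,u)$. Since $\|Q\xi\|=1$, \eqref{Q} gives $\|\xi\|\leq1/\mu$. For $u^*:=\xi/\|\xi\|$ we conclude that
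\[
\langle u^*,x-u\rangle\geq\mu\|w\|-\|y\|\geq\lambda(\|w\|+\|y\|)\geq\lambda\|x-u\| .\qedhere
\]
\end{proof}

\section{Applications to Metric Subregularity of (GEC)}

We now apply the results of Section 3 to (GEC), and then show that the hypotheses are sharp. Throughout this section we assume that
\begin{center}
\emph{$a\in S$, $F$ is $\mathcal L$-subsmooth at $(a,b)$, and $A$ is subsmooth at $a$.}
\end{center}
The closed convex cone $L$ is given by \eqref{L}. Our first lemma isolates the estimate behind \cite[Theorem 4.3]{HHW} and its predecessors in \cite{ZN09}.

\begin{lem}\label{est}
For all $\tau,\varepsilon>0$ there is $\delta>0$ such that
$$
\langle u^*,x-u\rangle\leq(\tau+\varepsilon)r(x)+\varepsilon\|x-u\|
$$
whenever $x\in B(a,\delta)$, $u\in S\cap B(a,\delta)$ and $u^*\in B_X\cap\tau\Lambda(u)$.
\end{lem}

\begin{proof}
Put $m:=1+1/\tau$ and $\eta:=\varepsilon/(\tau(m+1))$. Choose $\delta_1$ such that \eqref{subA} and \eqref{subF} hold with $(\eta,\delta_1)$ in place of $(\varepsilon,\delta)$, and let $\delta:=\delta_1/(4m)$. Write $u^*=\tau(x_1^*+x_2^*)$ with $x_1^*\in D_c^*F(u,b)(y^*)$, $\|y^*\|\leq1$ and $x_2^*\in N_c(A,u)\cap B_X$. Then $\|x_1^*\|\leq m$. For each $y\in F(x)$ we have
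$$
\langle x_1^*,x-u\rangle\leq(1+m\eta)\|y-b\|+m\eta\|x-u\| .
$$
If $\|y-b\|<\delta_1/2$, this follows from \eqref{subF} applied to $(x_1^*,-y^*)/m$. Otherwise it follows from $\langle x_1^*,x-u\rangle\leq2m\delta=\delta_1/2$. Applying \eqref{subA} to a point of $\Pi_A(x)$, we also get
$$
\langle x_2^*,x-u\rangle\leq(1+\eta)d(x,A)+\eta\|x-u\| .
$$
It remains to take the infimum over $y$, add the two inequalities and multiply by $\tau$.
\end{proof}

\begin{lem}\label{lin}
A vector $h$ belongs to $L$ if and only if there are $t_i\downarrow0$ and $h_i\to h$ with $r(a+t_ih_i)=o(t_i)$. In particular, $T(S,a)\subset L$, with equality if (GEC) is metrically subregular at $a$.
\end{lem}

\begin{proof}
Let $h\in L$ and $t_i\downarrow0$. By the definition of the Clarke tangent cone, $d(a+t_ih,A)=o(t_i)$, and there are $(h_i,v_i)\to(h,0)$ with $b+t_iv_i\in F(a+t_ih_i)$. Hence $r(a+t_ih_i)=o(t_i)$. Conversely, this relation implies that $h\in T(A,a)$ and $(h,0)\in T({\rm gph}(F),(a,b))$. By \eqref{subA} and \eqref{subF} with $u=a$, these vectors lie in the polars of the corresponding Clarke normal cones, which are the Clarke tangent cones. The last assertion follows from the first.
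\end{proof}

We can now prove the main result.

\begin{them}\label{main}
Suppose that $\dim L\geq2$. Let $\tau,\delta_0>0$, let $E\subset S\cap B(a,\delta_0)$ satisfy
$$
\dim E\leq\dim L-2 ,
$$
and put $G:=(S\cap B(a,\delta_0))\setminus E$. Assume one of the following conditions.

{\rm(a)} $G$ is dense in $S\cap B(a,\delta_0)$, and the Mordukhovich strong BCQ holds with constant $\tau$ at each point of $G$.

{\rm(b)} $E$ is closed in $B(a,\delta_0)$, $a\in\overline G$, and the Fr\'echet strong BCQ holds with constant $\tau$ at each point of $G$.

\noindent Then (GEC) is metrically subregular at $a$, and
\begin{equation}\label{mod}
\tau(F,a,b;A)\leq\frac{\tau}{\rho(L)} .
\end{equation}
\end{them}

\begin{proof}
We apply Theorem \ref{proj} to the set $C:=\overline G\subset S$, with exceptional set $E\cap C$ and with $K:=L$. In both cases $a\in C$, and $C$ coincides with $S$ near each point of $G$. For each $\varepsilon>0$ there is $\delta>0$ such that
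\begin{equation}\label{sig}
\sigma(u,x-u)\leq(\tau+\varepsilon)r(x)+\varepsilon\|x-u\|\quad\forall u\in G\cap B(a,\delta),\ \forall x\in B(a,\delta).
\end{equation}
In case (a) this is Lemma \ref{est}. In case (b) that lemma gives the estimate for Fr\'echet normals. It passes to Mordukhovich normals by taking limits of unit normals, because $G\cap B(a,\delta)$ is open in $S$.

Since $r$ vanishes on $C$, \eqref{sig} shows that $C$ is super-regular at $a$ along $G$. To verify \eqref{KG}, let $h\in L$, take $t_i,h_i$ from Lemma \ref{lin}, and let $u_j\in G$ tend to $a$. For fixed large $i$, we use \eqref{sig} with $x=a+t_ih_i$ and $u=u_j$, and let $j\to\infty$. This gives
$$
\limsup_{j\to\infty}\sigma(u_j,h)\leq(\tau+\varepsilon)\frac{r(a+t_ih_i)}{t_i}+\varepsilon\|h_i\|+\|h-h_i\| .
$$
Letting $i\to\infty$ and then $\varepsilon\downarrow0$ proves \eqref{KG}.

Let $0<\varepsilon<\lambda<\rho(L)$. For $x\notin C$ close to $a$, Theorem \ref{proj}(ii) gives $u\in G$ with $\sigma(u,x-u)\geq\lambda\|x-u\|$ and $\|u-a\|\leq(1+\kappa)\|x-a\|$. If $x$ is close enough to $a$, then \eqref{sig} applies to this pair, and
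$$
d_S(x)\leq\|x-u\|\leq\frac{\tau+\varepsilon}{\lambda-\varepsilon}\,r(x).
$$
For $x\in C$ we have $d_S(x)=0$. Thus (GEC) is metrically subregular at $a$, and \eqref{mod} follows on letting $\varepsilon\downarrow0$ and $\lambda\uparrow\rho(L)$.
\end{proof}

\begin{rem}
By \cite[Theorem 4.1]{HHW} and its proof, metric subregularity with a given constant implies the Mordukhovich strong BCQ with that constant at all nearby solutions. Hence, for a dense set $G$ whose complement satisfies the dimension bound, the uniform strong BCQ on $G$ near $a$ is necessary as well as sufficient. It then extends across $E$ near $a$, with any constant larger than $\tau/\rho(L)$. If $\gamma_G$ denotes the infimum of the constants for which \eqref{sbcq} holds at all $z\in G$ near $a$, then
$$
\gamma_G\leq\tau(F,a,b;A)\leq\gamma_G/\rho(L).
$$
In particular, $\tau(F,a,b;A)=\gamma_G$ when $L$ is a subspace or a half-space of its span.
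\end{rem}

For a single exceptional point we obtain a complete answer. Apart from isolated solutions, the only obstruction is the one displayed by the Kuhn--Tucker cusp.

\begin{them}\label{isolated}
Suppose that $a$ is not isolated in $S$, and that the Fr\'echet strong BCQ holds with one constant $\tau$ at all points of $S\setminus\{a\}$ near $a$. Then (GEC) fails to be metrically subregular at $a$ if and only if $L$ is a line and $T(S,a)$ is a half-line.
\end{them}

\begin{proof}
Sufficiency follows from Lemma \ref{lin}. For necessity, suppose that metric subregularity fails. We have $\{0\}\neq T(S,a)\subset L$, so Theorem \ref{main}(b) with $E=\{a\}$ shows that $\dim L=1$. It remains to prove that $T(S,a)\neq L$.

Choose $x_j\to a$ with $r(x_j)<t_j/j$, where $t_j:=d_S(x_j)$. Let $u_j\in\Pi_S(x_j)$ and $h_j:=(x_j-u_j)/t_j\in\hat N(S,u_j)$. If $j$ is large and $u_j\neq a$, then Lemma \ref{est} with $\varepsilon=\frac12$ gives $t_j\leq(2\tau+1)r(x_j)$, which is impossible. Thus $u_j=a$ for all large $j$. A cluster point $h$ of $(h_j)$ belongs to $L$ by Lemma \ref{lin}. It is also a unit vector of $\hat N(S,a)$, and so $h\notin T(S,a)$.
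\end{proof}

Next we treat the Fr\'echet strong BCQ when the exceptional set is not necessarily closed.

\begin{them}\label{frechet}
Let $k:=\dim T_c(S,a)\geq2$. Suppose that the Fr\'echet strong BCQ holds with one constant $\tau$ at $\mathcal H^{k-1}$-almost every point of $S$ near $a$. Then (GEC) is metrically subregular at $a$, and $\tau(F,a,b;A)\leq\tau/\rho(T_c(S,a))$.
\end{them}

\begin{proof}
Let $0<\varepsilon<\lambda<\rho(T_c(S,a))$, and let $x\notin S$ be close to $a$. Theorem \ref{projF}, applied to $C=S$, gives a point $u\in S$ at which the strong BCQ holds and a vector $u^*\in\hat N(S,u)\cap B_X$ satisfying \eqref{ap}. By Lemma \ref{est}, $(\lambda-\varepsilon)d_S(x)\leq(\tau+\varepsilon)r(x)$. The conclusion follows as in Theorem \ref{main}.
\end{proof}

For smooth inequalities there is a natural exceptional set outside which the uniform strong BCQ is automatic. This yields an error bound criterion in which no constant has to be checked.

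\begin{coro}\label{nlp}
Let $g=(g_1,\dots,g_p):X\to\mathbb R^p$ be of class $C^1$ with $g(a)=0$. Put
$$
S:=\{x:g(x)\leq0\},\qquad E:=\big\{z\in S:0\in{\rm co}\{\nabla g_i(a):g_i(z)=0\}\big\},
$$
and let $k$ be the dimension of $\{h:g'(a)h\leq0\}$. Suppose that $k\geq2$, that $a$ is a limit of points at which all $g_i$ are negative, and that $\dim(E\cap B(a,\delta_0))\leq k-2$ for some $\delta_0>0$. Then there is $\tau>0$ such that $d_S(x)\leq\tau\|g(x)_+\|$ for all $x$ near $a$.
\end{coro}

\begin{proof}
Take $F(x):=g(x)+\mathbb R^p_+$, $b:=0$ and $A:=X$. For $z\in S$, the Clarke normals to ${\rm gph}(F)$ at $(z,0)$ are the vectors $(\sum_i\alpha_i\nabla g_i(z),-\alpha)$ with $\alpha\geq0$ and $\langle\alpha,g(z)\rangle=0$. Thus \eqref{subF} follows from the strict differentiability of $g$ at $a$, and $L=\{h:g'(a)h\leq0\}$. The set $E$ is closed, and $a\in\overline{S\setminus E}$.

There are only finitely many sets of active indices. Hence there is $c>0$ such that $\|\sum_i\alpha_i\nabla g_i(z)\|\geq c\|\alpha\|$ for all $z\in S\setminus E$ near $a$ and all $\alpha$ as above. At such a point $z$ the Mangasarian--Fromovitz condition holds, so $\hat N(S,z)$ consists of these sums \cite[Theorem 6.14]{RW}. The Fr\'echet strong BCQ therefore holds at $z$ with constant $1/c$, and Theorem \ref{main}(b) applies.
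\end{proof}

For instance, the system $x_1\geq0$, $0\leq x_3\leq x_1^3+x_2^2$ violates the Mangasarian--Fromovitz condition at the origin. It nevertheless has an error bound there, since $k=2$ and $E=\{0\}$.

We turn to sharpness. By \emph{the inequality $\phi\leq0$} we mean (GEC) with $F(x)=[\phi(x),+\infty)$, $b=0$ and $A=X$. If, near $a$, the function $\phi$ is the sum of a finite convex function and a $C^1$ function, then \eqref{subF} follows from the subgradient inequality. The next result shows that the dimension bound is exact for every convex body. For convex $S$ the three strong BCQs coincide.

\begin{pro}\label{convex}
Let $n:=\dim X\geq2$, let $S\subset X$ be closed and convex with nonempty interior, and let $a\in{\rm bd}\,S$ and $E\subset{\rm bd}\,S$. The following statements are equivalent.

{\rm(i)} $\dim(E\cap B(a,\delta))\leq n-2$ for some $\delta>0$.

{\rm(ii)} Every (GEC) with solution set $S$ which satisfies the standing assumption, and has the strong BCQ with one constant at all points of $S\setminus E$ near $a$, is metrically subregular at $a$.
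\end{pro}

\begin{proof}
(i)$\Rightarrow$(ii). The cone $L\supset T(S,a)$ has dimension $n$, and $S\setminus E\supset{\rm int}\,S$ is dense in $S$. So Theorem \ref{main}(a) applies.

(ii)$\Rightarrow$(i). Suppose that (i) fails, and let $E_0$ be the interior of $E$ relative to ${\rm bd}\,S$. Since ${\rm bd}\,S$ is locally homeomorphic to $\mathbb R^{n-1}$, Lemma \ref{dim}(i) gives $a\in\overline{E_0}$. Choose an open set $O$ with $O\cap{\rm bd}\,S=E_0$ and a $C^2$ function $\psi\geq0$ which is positive exactly on $O$. Put
$$
\phi:=\max\{d_S-\psi,\ d_S^2\}.
$$
The inequality $\phi\leq0$ has solution set $S$. It satisfies the standing assumption, because $\phi+c\|\cdot\|^2$ is convex near $a$ for large $c$.

Let $u\in{\rm bd}\,S\setminus E$ and $u^*\in N(S,u)\cap B_X$. Then $\psi(u)=0$ and $\nabla\psi(u)=0$, so
$$
\langle u^*,x-u\rangle\leq d_S(x)\leq\phi(x)+o(\|x-u\|).
$$
Hence $u^*\in D_c^*F(u,0)(1)$. At interior points there is nothing to check, so the strong BCQ holds on $S\setminus E$ with constant $1$. However, $\phi=d_S^2$ near each point of $E_0$. Metric subregularity thus fails at all points of $E_0$, and therefore at $a$.
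\end{proof}

\begin{exam}
\emph{The bound $\dim L-2$ cannot be raised, however large $\dim S$ is.} Let $1\leq k<n$, write $x=(s,y,w)\in\mathbb R\times\mathbb R^{n-k}\times\mathbb R^{k-1}$, and consider the inequalities $0\leq y_i\leq s^3$, $i=1,\dots,n-k$, at $a=0$. Here $\dim S=n$, while $L=\{y=0\}$ and $T_c(S,0)=\{s\geq0,\ y=0\}$ have dimension $k$. By the proof of Corollary \ref{nlp}, the strong BCQs hold uniformly near $0$ outside the $(k-1)$-dimensional subspace $E=\{s=0,\ y=0\}$. For $s<0$ we have $d_S(s,0,0)=|s|$ and $r(s,0,0)=O(|s|^3)$, so metric subregularity fails. This also shows that $\mathcal H^{k-1}$-null sets cannot be replaced by sets of finite $\mathcal H^{k-1}$-measure in Theorem \ref{frechet}.
\end{exam}

\begin{exam}
\emph{The estimate \eqref{mod} is attained for every value of $\rho(L)$.} Let $n\geq2$, $0<\alpha\leq\pi/2$ and $\phi(y,s):=\|y\|\cos\alpha-s\sin\alpha$ on $\mathbb R^{n-1}\times\mathbb R$. For the inequality $\phi\leq0$ at $a=0$, the set $S=L$ is a circular cone with $\rho(L)=\sin\alpha$. The strong BCQ holds on $S\setminus\{0\}$ with constant $1$, since $\|\nabla\phi\|=1$ at the nonzero boundary points. For $s>0$ we have $d_S(0,-s)=s$ and $r(0,-s)=s\sin\alpha$. So equality holds in \eqref{mod}.
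\end{exam}

\begin{exam}
\emph{The Fr\'echet and Mordukhovich strong BCQs have different removable sets.} Let $S\subset\mathbb R^2$ be closed, let $a\in{\rm bd}\,S$, and consider the inequality $d_S^2\leq0$. It is not metrically subregular at $a$. At each $u\in S$, the function $d_S^2$ is strictly differentiable with derivative zero, so $N_c({\rm gph}(F),(u,0))=\{0\}\times\mathbb R_-$. Hence $F$ is $\mathcal L$-subsmooth and $L=\mathbb R^2$. The Fr\'echet strong BCQ holds, with any constant, outside $E:=\{u\in S:\hat N(S,u)\neq\{0\}\}$.

(i) Let $S$ be the epigraph of a concave function on $\mathbb R$ with a dense set of corners. Then $E$ lies in the graph and omits the corners. Thus $\dim E=0$, $S\setminus E$ is dense in $S$, and $\dim T_c(S,a)=2$. So the Fr\'echet strong BCQ does not suffice in Theorem \ref{main}(a), and topological dimension cannot replace Hausdorff measure in Theorem \ref{frechet}.

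(ii) Let $S=\Delta\times\Delta$, where $\Delta$ is the middle-thirds Cantor set. The Fr\'echet normal cone is trivial wherever both coordinates are two-sided accumulation points of $\Delta$. So $E$ is covered by countably many isometric copies of $\Delta$, and $\mathcal H^1(E)=0$. Thus $L$ cannot replace $T_c(S,a)$ in Theorem \ref{frechet}.
\end{exam}

\begin{rem}
The inequality $\|x\|^2\leq0$ in $\mathbb R^2$ shows that the condition $a\in\overline G$ cannot be dropped from Theorem \ref{main}(b). A common constant on $G$ is needed as well. The inequality $x_2\|x\|^2\leq0$ in $\mathbb R^2$ has $L=\mathbb R^2$ at the origin and satisfies the strong BCQ at every other solution, with constant $x_1^{-2}$ at $(x_1,0)$. It is not metrically subregular at the origin.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ADT} Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. 357, 1275--1301 (2005)

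\bibitem{B} Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. 4, 183--191 (1960)

\bibitem{DLT} Daniilidis, A., Luke, D.R., Tam, M.K.: Characterizations of super-regularity and its variants. arXiv:1808.04978

\bibitem{FMP} Fitzpatrick, P.M., Massab\`o, I., Pejsachowicz, J.: On the covering dimension of the set of solutions of some nonlinear equations. Trans. Amer. Math. Soc. 296, 777--798 (1986)

\bibitem{HHW} Huang, L., He, Q., Wei, Z.: BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. Set-Valued Var. Anal. 22, 747--762 (2014); arXiv:1502.06317

\bibitem{HW} Huang, L., Wei, Z.: On metric subregularity for convex constraint systems by primal equivalent conditions. arXiv:1610.05671

\bibitem{HuW} Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)

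\bibitem{KT} Kuhn, H.W., Tucker, A.W.: Nonlinear programming. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 481--492. University of California Press, Berkeley (1951)

\bibitem{LLM} Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. 9, 485--513 (2009)

\bibitem{R} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{SYZ} Shen, Z., Yao, J.-C., Zheng, X.Y.: Calmness and the Abadie CQ for multifunctions and linear regularity for a collection of closed sets. SIAM J. Optim. 29, 2291--2319 (2019)

\bibitem{T} Turinici, M.: Support results via exceptional sets in Banach spaces. Comment. Math. Univ. Carolin. 27, 293--299 (1986)

\bibitem{WTY} Wei, Z., Th\'era, M., Yao, J.-C.: Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004

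\bibitem{WY} Wei, Z., Yao, J.-C.: On constraint qualifications of a nonconvex inequality. arXiv:1703.03966

\bibitem{WYZ} Wei, Z., Yao, J.-C., Zheng, X.Y.: Strong Abadie CQ, ACQ, calmness and linear regularity. Math. Program. 145, 97--131 (2014)

\bibitem{ZN07} Zheng, X.Y., Ng, K.F.: Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. SIAM J. Optim. 18, 437--460 (2007)

\bibitem{ZN08} Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. 19, 62--76 (2008)

\bibitem{ZN09} Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. 19, 1648--1673 (2009)

\end{thebibliography}

\end{document}
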